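\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{enumitem,booktabs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\roman*)},itemsep=0.35em,topsep=0.4em}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharper Hardness of Learning Juntas and Decision Trees\\ from Subexponential LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
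\maketitle

\begin{abstract}
We strengthen the lower bounds of Vardi (2026) for improper, distribution-free PAC learning of juntas and decision trees, keeping the same assumptions on learning with errors (LWE). Let $\lambda(N)=32^{\log^*N}$, which grows more slowly than any fixed iterate of the logarithm. If LWE in dimension $n$ cannot be distinguished from uniform in time $2^{o(n)}$, then $\kappa$-juntas on $N$ variables admit no polynomial-time learner once $\kappa=\Omega(\lambda(N)\log\log N)$. The previous threshold was $\omega(\log\log N\,\log\log\log N)$. Under the same assumption, $(\log N)$-juntas and decision trees with $N$ leaves cannot be learned in time $N^{O(\log N/(\lambda(N)\log\log N))}$. This reduces the gap to the exponent of the best known algorithms from $(\log\log N)^2$ to $(\log\log N)^{1+o(1)}$. We obtain corresponding improvements when LWE is only assumed hard for time $2^{O(n^\beta)}$, for some $\beta>1/2$.

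The main ingredient is a new Boolean encoding of a vector modulo $q$, from which any inner product can be recovered by reading few bits. The number of bits read is optimal up to a factor $2^{O(\log^*n)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

How quickly can one learn, from random examples, a function of $N$ Boolean variables that depends on only $\kappa$ of them? Such $\kappa$-juntas can be learned in time $N^{O(\kappa)}$ by trying all sets of variables. Ehrenfeucht and Haussler~\cite{EH89} achieved the same bound for the larger class of decision trees with $2^\kappa$ leaves. No $N^{o(\kappa)}$-time algorithm is known for either class.

Worst-case assumptions give strong lower bounds when the form of the hypothesis is restricted (see, e.g.,~\cite{KST23}). For improper learners, Applebaum, Barak and Wigderson~\cite{ABW10} showed that logarithmic juntas are hard, by combining an assumption on planted subgraphs with one on local pseudorandom generators. Recently, Vardi~\cite{Var26} based hardness on quantitative forms of the \emph{learning with errors} (LWE) assumption, and reached sublogarithmic $\kappa$. Under the stronger of his two assumptions, he excluded running time $N^{o(\kappa/(\log\kappa\,\log\log N))}$. To our knowledge these are the best bounds known from LWE. Vardi asked whether hardness extends to smaller juntas, and whether the factor $\log\kappa\,\log\log N$ separating the upper and lower exponents can be reduced.

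The two parts of this factor have different origins. The $\log\log N$ reflects the fact that an LWE secret has $\Theta(n\log n)$ bits while the assumed security is at most exponential in $n$. The $\log\kappa$ is lost when ciphertexts are converted into Boolean examples. We remove almost all of the second loss, replacing $\log\kappa$ by
\[
 \lambda(N)=32^{\log^*N}~,
\]
where $\log^*$ is the iterated logarithm. Our assumptions and learning model are those of~\cite{Var26}.

\paragraph{Polynomial-time hardness.}
If LWE has no $2^{o(n)}$-time distinguisher, then neither $\kappa$-juntas nor decision trees with $2^\kappa$ leaves can be learned in polynomial time when
\[
 \kappa(N)=\Omega\bigl(\lambda(N)\log\log N\bigr)
\]
(Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:trees}). The threshold in~\cite{Var26} is $\omega(\log\log N\,\log\log\log N)$. If we only exclude $2^{O(n^\beta)}$-time distinguishers, for one $\beta\in(1/2,1)$, the same conclusion holds when
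\[
 \kappa(N)=\Omega\bigl(\lambda(N)\,(\log N)^{1/\beta-1}\log\log N\bigr)
\]
(Theorem~\ref{thm:beta}(i)), in place of $\Omega((\log N)^{1/\beta-1}(\log\log N)^2)$.

\paragraph{Quantitative lower bounds and comparison with upper bounds.}
Under the first assumption, we exclude running time $N^{O(\kappa/(\lambda(N)\log\log N))}$ for both classes (Theorem~\ref{thm:main}(ii)). In particular, $(\log N)$-juntas and decision trees with $N$ leaves are not learnable in time
\[
 N^{O(\log N/(\lambda(N)\log\log N))}~.
\]
The best known algorithms take time $N^{O(\log N)}$, and the previous result excluded $N^{o(\log N/(\log\log N)^2)}$. Theorem~\ref{thm:beta}(ii) improves the time bound under the second assumption in the same way.

\paragraph{Implications for other classes.}
The bounds pass to every class that contains the $\kappa$-juntas. This includes bounded-width DNFs, intersections of sparse halfspaces, and bounded-degree polynomial thresholds and $\mathbb F_2$ polynomials (Corollary~\ref{cor:classes}).

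\paragraph{A nearly optimal encoding of inner products.}
For $q=n^2$, we map a vector $u\in\Z_q^n$ to at most $N$ bits so that, for every $s\in\Z_q^n$, the value $\ip us\bmod q$ is determined by
\[
 2^{O(\log^*n)}\cdot\frac{n\log q}{\log N}
\]
of these bits, whose positions depend only on $s$. Every encoding requires $\Omega(n\log q/\log N)$ bits to be read, even for a rough approximation of the inner product (Theorem~\ref{thm:encoding}). Hence a better encoding of this kind cannot remove the remaining factor $\log\log N$, and we do not settle the cases $\kappa=O(\log\log N)$ and $\kappa=\omega(1)$.

\paragraph{Organization.}
The assumptions and the model are recalled in Section~\ref{sec:prelim}. We state the results in Section~\ref{sec:results}, explain the ideas and their sources in Section~\ref{sec:overview}, and list open problems in Section~\ref{sec:discussion}. Full proofs appear in Appendices~\ref{app:proofs} and~\ref{app:additional}.

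\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are to base two. We set $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log x)$ otherwise. Elements of $\Z_q$ are represented by $0,\ldots,q-1$, and $[m]=\{1,\ldots,m\}$. The string $x_S$ consists of the coordinates of $x$ indexed by $S$. For a real number $\xi$, let $\|\xi\|$ be its distance to the nearest integer. Thus $\|\xi+\xi'\|\le\|\xi\|+\|\xi'\|$ and $\|m\xi\|\le|m|\,\|\xi\|$ for $m\in\Z$. Vector norms are written $|v|_1$, $|v|_2$ and $|v|_\infty$. We reserve $n$ for the LWE dimension and $N$ for the number of Boolean variables.

\subsection{LWE and the assumptions}

\paragraph{Parameters and distributions.}
Following~\cite{Var26}, we take
\[
 q=n^2,\qquad \ell=\lceil\log q\rceil,\qquad M=(n+1)\ell+2n~.
\]
The error distribution $\chi_n$ gives each $z\in\Z$ probability proportional to $\exp(-\pi z^2/(C^2n))$, where $C\ge2$ is a fixed, sufficiently large integer. Let $\cL_n$ be the distribution of $(A,As+e\bmod q)$, where $A\in\Z_q^{M\times n}$ and $s\in\Z_q^n$ are uniform, $e\sim\chi_n^M$, and the three are independent. Let $\cU_n$ be uniform on $\Z_q^{M\times n}\times\Z_q^M$. An \emph{LWE distinguisher} is a randomized algorithm whose acceptance probabilities under $\cL_n$ and $\cU_n$ differ by more than $1/10$ for all sufficiently large $n$. Its running time is measured in the worst case over inputs and coins.

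\paragraph{Two quantitative hardness assumptions.}
These are Assumptions~2.1 and~2.2 of~\cite{Var26}. The first implies the second.

\begin{assumption}[$2^{o(n)}$-time LWE]\label{ass:exp}
No LWE distinguisher runs in time $2^{o(n)}$.
\end{assumption}

\begin{assumption}[$2^{O(n^\beta)}$-time LWE]\label{ass:beta}
For a given rational $\beta\in(1/2,1)$, no LWE distinguisher runs in time $2^{O(n^\beta)}$.
\end{assumption}

We refer to~\cite[Section~2.1]{Var26} for their connection to worst-case lattice problems and for their earlier uses in learning theory.

\subsection{PAC learning}

A learner for a class of functions $\bits^N\to\bits$ receives $N$ and independent examples $(x,f(x))$. Here $f$ is an unknown member of the class and $x$ is drawn from an arbitrary unknown distribution $\mathcal D$. With probability at least $9/10$, the learner must output a hypothesis $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le1/10$. Learning is \emph{improper}: $h$ can be any string, and a fixed deterministic algorithm evaluates it. The class is \emph{learnable in time $T(N)$} if some learner always halts within $T(N)$ steps and each evaluation of its output takes at most $T(N)$ steps.

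A function is a \emph{$\kappa$-junta} if it has the form $x\mapsto g(x_S)$ with $|S|\le\kappa$. We call an integer-valued function $\kappa(N)$ \emph{regular} if $\kappa(N)\le(\log N)^{O(1)}$ and $\kappa(N+1)=O(\kappa(N))$.

\section{Results}\label{sec:results}

We begin with juntas, then turn to other classes, and end with the encoding theorem on which the proofs rest. Recall that $\lambda(N)=32^{\log^*N}$. We have not optimized the constant $32$.

\subsection{Juntas under the \texorpdfstring{$2^{o(n)}$}{2\string^o(n)}-time LWE assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:exp} holds, and let $\kappa(N)=\Omega(\lambda(N)\log\log N)$.
\begin{enumerate}
\item The class of $\kappa(N)$-juntas on $N$ variables is not learnable in polynomial time.
\item If $\kappa$ is regular, then this class is not learnable in time
\[
 T(N)=N^{O\left(\kappa(N)/(\lambda(N)\log\log N)\right)}~.
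\]
\end{enumerate}
\end{theorem}

\paragraph{Comparison with known bounds.}
Theorem~3.1 of~\cite{Var26} requires $\kappa=\omega(\log\log N\,\log\log\log N)$ and excludes time $N^{o(\kappa/(\log\kappa\,\log\log N))}$. Since $\lambda(N)=o(\log\log\log N)$, both of its parts follow from Theorem~\ref{thm:main}. We also do not need its hypothesis that $\kappa$ is efficiently computable. The ratio between the exponent of the $N^{O(\kappa)}$ algorithm and the excluded exponent falls from $\log\kappa\,\log\log N$ to $\lambda(N)\log\log N$.

\subsection{Juntas under the \texorpdfstring{$2^{O(n^\beta)}$}{2\string^O(n\string^beta)}-time LWE assumption}

\begin{theorem}\label{thm:beta}
Suppose that Assumption~\ref{ass:beta} holds for a rational $\beta\in(1/2,1)$, and let $\kappa(N)=\Omega(\lambda(N)(\log N)^{1/\beta-1}\log\log N)$.
\begin{enumerate}
\item The class of $\kappa(N)$-juntas on $N$ variables is not learnable in polynomial time.
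\item If $\kappa$ is regular, then this class is not learnable in time
\[
 T(N)=2^{O\left(\left[\frac{\kappa(N)\log N}{\lambda(N)\log\log N}\right]^\beta\right)}~.
\]
\end{enumerate}
\end{theorem}

Compared with~\cite[Theorem~3.2]{Var26}, each part replaces a factor of order $\log\log N$ by $\lambda(N)$.

\subsection{Decision trees}

\begin{corollary}[Hardness for decision trees]\label{cor:trees}
Theorems~\ref{thm:main} and~\ref{thm:beta} remain true for decision trees with at most $2^{\kappa(N)}$ leaves. In particular:
\begin{enumerate}
\item Under Assumption~\ref{ass:exp}, trees with at most $(\log N)^{\lambda(N)}$ leaves are not learnable in polynomial time, and trees with at most $N$ leaves are not learnable in time $N^{O(\log N/(\lambda(N)\log\log N))}$.
\item Under Assumption~\ref{ass:beta}, trees with at most $N$ leaves are not learnable in time
\[
 2^{O\left(\left[(\log N)^2/(\lambda(N)\log\log N)\right]^\beta\right)}~.
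\]
\end{enumerate}
\end{corollary}

\subsection{Bounded-width DNFs, sparse halfspaces and bounded-degree polynomials}

The following classes were also considered in~\cite{Var26}.

\begin{corollary}[Hardness for other classes]\label{cor:classes}
Theorems~\ref{thm:main} and~\ref{thm:beta} remain true for each of these classes on $\bits^N$, where $\kappa=\kappa(N)$:
\begin{enumerate}
\item DNFs with at most $2^\kappa$ terms, each of width at most $\kappa$;
\item intersections of at most $2^\kappa$ halfspaces, each with at most $\kappa$ nonzero weights;
\item $\mathbb F_2$ polynomials of degree at most $\kappa$ with at most $2^\kappa$ monomials;
\item thresholds of real polynomials of degree at most $\kappa$ with at most $2^\kappa$ monomials.
\end{enumerate}
\end{corollary}

\subsection{Encoding inner products}

\begin{theorem}\label{thm:encoding}
There is a constant $c_0$ such that the following hold for all sufficiently large $n$, for $q=n^2$, and for every integer $N$ with $n^4\le N\le2^n$.
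\begin{enumerate}
\item There is a map $\Phi_0:\Z_q^n\to\bits^{N_0}$ with $N_0\le N/2$, computable in time $N\cdot n^{O(1)}$ given $n$ and $N$, with the following property. For every $s\in\Z_q^n$ there is a set $S\subseteq[N_0]$ with
\[
 |S|\le c_0\,16^{\log^*n}\,\frac{n\log n}{\log N}
\]
such that $\Phi_0(u)_S=\Phi_0(u')_S$ implies $\ip us\equiv\ip{u'}s\pmod q$.
\item Let $\Psi:\Z_q^n\to\bits^N$ be any map and $K$ an integer. Suppose that for every $s\in\Z_q^n$ there are a set $S$ of at most $K$ coordinates and a real-valued function $g$ such that $\|g(\Psi(u)_S)-\ip us/q\|\le1/6$ for all $u$. Then
\[
 K\ge\frac{n\log q-2}{\log N+1}~.
\]
\end{enumerate}
\end{theorem}

Part~(i) is our main technical contribution. It can be read as a non-adaptive bit-probe data structure for inner products modulo $q$. Part~(ii) is a routine orthogonality argument; de Wolf~\cite{dW09} proved a bound of the same type for inner products modulo two.

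\section{Proof overview}\label{sec:overview}

The outer reduction is that of Vardi~\cite{Var26}. It builds on the cryptographic method of Kearns and Valiant~\cite{KV94}, as applied by Klivans and Sherstov~\cite{KS09} to Regev's encryption scheme~\cite{Reg09}. Steps~1--2 recall this reduction and locate the loss in it. Steps~3--4 describe the new encoding, and Step~5 derives the lower bounds.

\paragraph{1. Ciphertexts are labeled examples.}
Given an LWE instance with secret $s$, anyone can encrypt a bit as a pair $(u,w)\in\Z_q^n\times\Z_q$. The bit can be recovered from $w-\ip us\bmod q$. Suppose that we expand each ciphertext into $N$ bits, without knowing $s$, so that $K$ of them suffice for decryption. A learner for $K$-juntas then learns to decrypt, and this distinguishes LWE from uniform. Our task is to make $K$ small.

\paragraph{2. Block tables lose a logarithmic factor.}
Vardi cuts $u$ into $J=\Theta(n\log n/\log N)$ blocks and tabulates the inner product of each block with every possible block of the secret. Decryption adds one entry from each table. The $J$ rounding errors accumulate, so each entry must have about $\log J$ bits, and $K=\Theta(J\log J)$. The address of an entry carries $\Theta(\log N)$ bits of information about $s$, but $\log J$ bits are read at that address. We would like to read only a constant number of bits per address.

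\paragraph{3. Partial fractions shorten both the secret and the entries.}
Put $x=u/q$. Suppose that the coordinates of $s$ have $a$ bits and that we want $\ip xs\bmod1$ to $a$ bits of precision. Let $Q\ge2^a$ be the product of the primes up to $a$. We apply the Chinese remainder theorem twice. On the side of the secret, it gives $s=\sum_p(Q/p)y_p$ with small vectors $y_p$. On the side of the answer, it shows that $\ip xs$ is determined to precision $1/Q$ by rough values, modulo $1$, of the multiples $(Q/r)\ip xs$ for primes $r\le a$. Now
\[
 \frac Qr\,s=\sum_p\frac{Q^2}{pr}\,y_p~,
\]
which appears to call for a separate inner product for each \emph{pair} of primes. However, for $p\ne r$ we can write $1/(pr)=\alpha/p+\gamma/r$ with small integers $\alpha,\gamma$. The terms with denominator $p$ are small multiples of one vector $(Q^2/p)y_p$, which serves every $r$. The remaining terms add up to one vector $(Q^2/r^2)z_r$ with $z_r$ small. Two inner products per prime therefore suffice.

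\paragraph{4. Recursion brings the precision down to a constant.}
The large factors $Q^2/p$ and $Q^2/r^2$ are independent of $s$, so they can be absorbed into $x$. Step~3 thus reduces the problem with parameter $a$ to $O(a/\log a)$ copies of the same problem with parameter $O(\log a)$. The sum of the parameters grows by only a constant factor. After at most $\log^*a$ rounds we have $a\cdot2^{O(\log^*a)}$ inner products with vectors of bounded entries, each needed to constant precision. These can be tabulated on blocks of length $\Theta(\log N)$. Taking $a=\Theta(\log n)$ gives Theorem~\ref{thm:encoding}(i).

Repeated Chinese remaindering followed by table lookup is due to Kedlaya and Umans~\cite{KU11}. Chen~\cite{Che18} used a recursive Chinese remainder construction to obtain a $2^{O(\log^*n)}$ bound for a different problem about inner products. Recovering a number from approximate residues is known as robust Chinese remaindering~\cite{WX10}. The usual recursion, which reduces modulo small primes and then lifts back to the integers, is not enough here. A lifted inner product of length $t$ can be as large as $t$, so the primes stop shrinking at about $\log t$. The identity in Step~3 never rounds or lifts $x$, and its parameters do not depend on $t$.

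\paragraph{5. Choosing the learning dimension.}
With the new encoding, a learner for $\kappa$-juntas on $N$ variables breaks LWE in dimension about $\kappa\log N/(\lambda(N)\log\log N)$. Comparing its running time with the two assumptions yields the theorems. Our distinguisher tries every $N$ within its time budget and tests each resulting hypothesis on fresh ciphertexts, so it never needs to compute $\kappa$.

\section{Discussion}\label{sec:discussion}

By Theorem~\ref{thm:encoding}(ii), every encoding with $N\le2^n$ that recovers inner products from $K$ bits has $n=O(K\log N/\log\log N)$. The most that such an encoding could give in our reduction is therefore hardness for $\kappa=\omega(\log\log N)$ and the exclusion of time $N^{o(\kappa/\log\log N)}$. Theorem~\ref{thm:main} comes within the factor $\lambda(N)$ of both. This limitation concerns one kind of reduction, and it does not preclude stronger consequences of LWE.

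Two problems remain. The first is whether the factor $16^{\log^*n}$ in Theorem~\ref{thm:encoding}(i) can be made constant. The second, raised in~\cite{Var26}, is to prove hardness for $\kappa=O(\log\log N)$, or even for every $\kappa=\omega(1)$. It would require a reduction of a different kind.

\appendix

\section{Proofs}\label{app:proofs}

Section~\ref{app:encryption} collects the two properties of Regev's scheme that we use. Section~\ref{app:encoding} constructs the encoding and proves Theorem~\ref{thm:encoding}(i). Section~\ref{app:reduction} builds the distinguisher, and Section~\ref{app:bounds} deduces Theorems~\ref{thm:main} and~\ref{thm:beta}. The parameters are listed in Table~\ref{tab:notation}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$n,q,M$ & LWE dimension, modulus and number of samples\\
$N$ & Number of Boolean variables\\
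$t,J$ & Length and number of blocks\\
$a$ & Bit length of the secret's entries, and bits of precision required\\
$a_0,H$ & Absolute constants at which the recursion stops, $H=2^{a_0}$\\
$F$ & Number of tables per block\\
$K(n,N)$ & Bound on the number of bits read by decryption\\
\bottomrule
\end{tabular}
\caption{Notation for the appendix.}\label{tab:notation}
\end{table}

\subsection{Encryption: correctness and hiding}\label{app:encryption}

For $(A,b)\in\Z_q^{M\times n}\times\Z_q^M$, a bit $\mu$ and a vector $\rho\in\bits^M$, let
\[
 \Enc_{A,b}(\mu;\rho)=\bigl(A^\top\rho,\ b^\top\rho+\mu\lfloor q/2\rfloor\bigr)\bmod q~.
\]
A \emph{random encryption} is obtained by drawing $\mu$ and $\rho$ uniformly and independently. The next lemma is standard~\cite{Reg09,Var26}, and we include its short proof.

\begin{lemma}[Correctness and hiding]\label{lem:regev}
\leavevmode
\begin{enumerate}
\item With probability $1-o(1)$ over $e\sim\chi_n^M$, we have $|e|_1<q/8$. In that case, if $b=As+e\bmod q$, then every $(u,w)=\Enc_{A,b}(\mu;\rho)$ satisfies
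\begin{equation}\label{eq:decrypt}
 \mu=0\quad\Longleftrightarrow\quad\bigl\|(w-\ip us)/q\bigr\|<1/8~.
\end{equation}
\item With probability $1-o(1)$ over $(A,b)\sim\cU_n$, no function of a random encryption equals the encrypted bit with probability greater than $3/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\sigma=C\sqrt n$. Grouping the integers into intervals of length $\sigma$ shows that $\sum_z\exp(-\pi z^2/\sigma^2)=\Omega(\sigma)$ and $\sum_z|z|\exp(-\pi z^2/\sigma^2)=O(\sigma^2)$. Hence $\E|e|_1=O(M\sigma)=O(n^{3/2}\log n)=o(q)$, and Markov's inequality gives the first claim. For the second, $w-\ip us\equiv e^\top\rho+\mu\lfloor q/2\rfloor\pmod q$, where $|e^\top\rho|<q/8$ and $q/4\le\lfloor q/2\rfloor\le q/2$.

(ii) Let $W=(A\mid b)$ and $G=q^{n+1}$, and let $P_W$ be the distribution of $W^\top\rho\bmod q$ for uniform $\rho$. If $\rho\ne\rho'$, then $\rho-\rho'$ has an entry $\pm1$, so $W^\top(\rho-\rho')$ is uniform modulo $q$ over the choice of $W$. Consequently,
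\[
 \E_W\sum_z\bigl(P_W(z)-1/G\bigr)^2=\E_W\sum_zP_W(z)^2-1/G\le2^{-M}~.
\]
By Cauchy--Schwarz, the expected total variation distance between $P_W$ and uniform is at most $\frac12\sqrt{G\,2^{-M}}\le2^{-n-1}$. With probability $1-o(1)$ this distance is at most $1/10$. For such $W$, the encryption of either bit is a translate of $P_W$ and so is within $1/10$ of uniform. Any function of a uniform vector independent of $\mu$ equals $\mu$ with probability at most $1/2$. On a random encryption the probability is therefore at most $1/2+1/10$.
\end{proof}

\subsection{Encoding ciphertexts for junta learning}\label{app:encoding}

\subsubsection{Controlling an inner product}

Let $s,v_1,\ldots,v_F\in\Z^t$. We say that the list $(v_i)_i$ \emph{$(\delta,\varepsilon)$-controls} $s$ if, for every $x\in\R^t$,
\[
 \max_i\|\ip x{v_i}\|\le\delta\quad\Longrightarrow\quad\|\ip xs\|\le\varepsilon~.
\]
We use two consequences of the definition.
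\begin{description}
\item[Scaling.] If $(v_i)_i$ $(\delta,\varepsilon)$-controls $s$ and $m\in\Z$, then $(mv_i)_i$ $(\delta,\varepsilon)$-controls $ms$. To see this, apply the definition to $mx$.
\item[Composition.] If $(v_i)_i$ $(\delta,\varepsilon)$-controls $s$, and each $v_i$ is $(\delta',\delta)$-controlled by a list $V_i$, then the concatenation of the lists $V_i$ $(\delta',\varepsilon)$-controls $s$.
\end{description}

For an integer $a\ge2$, let $\cP_a$ be the set of primes $p\le a$ and let $Q_a$ be their product. The prime number theorem gives $\ln Q_a\sim a$ and $|\cP_a|\sim a/\ln a$. Since $1<1/\ln2<3/2$, we can fix an integer $a_0\ge128$ such that
\begin{equation}\label{eq:primes}
 Q_a\ge2^a\qquad\text{and}\qquad|\cP_a|\le\frac{3a}{2\log a}\le\frac a2\qquad\text{for all }a>a_0~.
\end{equation}
Set $H=2^{a_0}$.

\begin{lemma}[Precision from rough multiples]\label{lem:unwrap}
Let $a\ge2$, $Q=Q_a$ and $\xi\in\R$. If $\|(Q/r)\xi\|<1/(2a)$ for every $r\in\cP_a$, then $\|\xi\|<1/(2Q)$.
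\end{lemma}

\begin{proof}
Let $z$ be an integer nearest to $Q\xi$. For each $r\in\cP_a$, write $(Q/r)\xi=k_r+\eta_r$ with $k_r\in\Z$ and $|\eta_r|<1/(2a)$. Then $|Q\xi-rk_r|=r|\eta_r|<1/2$, so $z=rk_r$. Thus every prime in $\cP_a$ divides $z$. Hence $z/Q$ is an integer, and $|\xi-z/Q|<1/(2Q)$.
\end{proof}

\subsubsection{One round of partial fractions}

\begin{lemma}[One round]\label{lem:round}
Let $a>a_0$ be an integer and $Q=Q_a$. For every $t\ge1$ and every $s\in\Z^t$ with $|s|_\infty\le2^a$, there are vectors $y_p,z_p\in\Z^t$, for $p\in\cP_a$, such that $|y_p|_\infty,|z_p|_\infty\le a^4$ and the list
\begin{equation}\label{eq:list}
 \Bigl(\frac{Q^2}{p}\,y_p,\ \frac{Q^2}{p^2}\,z_p\Bigr)_{p\in\cP_a}
\end{equation}
$(a^{-4},2^{-a})$-controls $s$.
\end{lemma}

\begin{proof}
Write $k=|\cP_a|\le a/2$. The letters $p$ and $r$ range over $\cP_a$.

\paragraph{Splitting the secret.}
For odd $p$, let $y_p\in\{0,\ldots,p-1\}^t$ satisfy $(Q/p)y_p\equiv s\pmod p$. The vector $s-\sum_{p\text{ odd}}(Q/p)y_p$ is divisible by every odd $p$, so it equals $(Q/2)y_2$ for some $y_2\in\Z^t$. Its entries have absolute value at most $kQ$, because $|s|_\infty\le Q$. Hence $|y_2|_\infty\le2k\le a$, and
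\begin{equation}\label{eq:split}
 s=\sum_p\frac Qp\,y_p,\qquad |y_p|_\infty\le a\ \text{ for all }p~.
\end{equation}

\paragraph{Expanding the multiples of the secret.}
For $p\ne r$, let $\alpha_{pr}\in\{1,\ldots,p-1\}$ be the inverse of $r$ modulo $p$, and let $\gamma_{pr}=(1-\alpha_{pr}r)/p$. Both are integers of absolute value at most $a$, and
\[
 \frac1{pr}=\frac{\alpha_{pr}}p+\frac{\gamma_{pr}}r~.
\]
Define
\[
 z_r=y_r+r\sum_{p\ne r}\gamma_{pr}\,y_p~,
\]
so that $|z_r|_\infty\le a+(k-1)a^3\le a^4$. Multiplying~\eqref{eq:split} by $Q/r$ gives
\begin{equation}\label{eq:identity}
 \frac Qr\,s
 =\frac{Q^2}{r^2}\,y_r+\sum_{p\ne r}Q^2\Bigl(\frac{\alpha_{pr}}p+\frac{\gamma_{pr}}r\Bigr)y_p
 =\frac{Q^2}{r^2}\,z_r+\sum_{p\ne r}\alpha_{pr}\,\frac{Q^2}p\,y_p~.
\end{equation}

\paragraph{Recovering the precision.}
Suppose that $\|\ip xv\|\le a^{-4}$ for every $v$ in the list~\eqref{eq:list}. By~\eqref{eq:identity}, the vector $(Q/r)s$ is an integer combination of members of this list, with coefficients whose absolute values sum to at most $1+(k-1)a\le a^2$. Therefore
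\[
 \bigl\|(Q/r)\ip xs\bigr\|\le a^{-2}<\frac1{2a}\qquad\text{for every }r~.
\]
Lemma~\ref{lem:unwrap} and~\eqref{eq:primes} now give $\|\ip xs\|<1/(2Q)\le2^{-a}$.
\end{proof}

\subsubsection{The recursion}

\begin{lemma}[Bounded entries and constant precision]\label{lem:recursion}
For every integer $a\ge1$ there are positive integers $m_1,\ldots,m_F$, depending only on $a$ and computable in time polynomial in $a$, such that $F\le a\cdot16^{\log^*a}$ and the following holds. For every $t\ge1$ and every $s\in\Z^t$ with $|s|_\infty\le2^a$, there are $d_1,\ldots,d_F\in\{-H,\ldots,H\}^t$ for which $(m_id_i)_{i\in[F]}$ $(1/H,2^{-a})$-controls $s$.
\end{lemma}

\begin{proof}
We use induction on $a$, with the stronger bound $F(a)\le a\cdot16^{\log^*(a/8)}$ on the number of multipliers. For $a\le a_0$, take $F=1$, $m_1=1$ and $d_1=s$. This is valid because $2^a\le H$.

Let $a>a_0$ and $a'=\lceil4\log a\rceil$. Since $\log a\ge7$,
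\begin{equation}\label{eq:aprime}
 2^{a'}\ge a^4,\qquad a'\le5\log a,\qquad a'\le8\log(a/8)<a~.
\end{equation}
Let $m'_1,\ldots,m'_{F(a')}$ be the multipliers for $a'$. The multipliers for $a$ are the integers
\[
 \frac{Q_a^2}{p}\,m'_i\quad\text{and}\quad\frac{Q_a^2}{p^2}\,m'_i\qquad\bigl(p\in\cP_a,\ i\in[F(a')]\bigr)~.
\]

\paragraph{Control.}
Given $s$, take $y_p,z_p$ from Lemma~\ref{lem:round}. Their entries have absolute value at most $2^{a'}$, and $2^{-a'}\le a^{-4}$. By induction, each of these vectors is $(1/H,a^{-4})$-controlled by a list of the form $(m'_id_i)_i$ with $|d_i|_\infty\le H$. Scale the list for $y_p$ by $Q_a^2/p$ and the list for $z_p$ by $Q_a^2/p^2$. The scaled lists $(1/H,a^{-4})$-control the members of~\eqref{eq:list}. By composition, their concatenation $(1/H,2^{-a})$-controls $s$.

\paragraph{Size and running time.}
By~\eqref{eq:aprime}, $\log^*(a'/8)\le\log^*(\log(a/8))=\log^*(a/8)-1$. Together with~\eqref{eq:primes}, this gives
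\[
 F(a)=2|\cP_a|\,F(a')\le\frac{3a}{\log a}\cdot5\log a\cdot16^{\log^*(a/8)-1}\le a\cdot16^{\log^*(a/8)}~.
\]
Computing the multipliers takes one recursive call per level, and there are at most $a$ levels. Each level multiplies polynomially many integers by integers of $O(a\log a)$ bits, so the total time is polynomial in $a$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:encoding}\textnormal{(i)}}

Let
\[
 a=\lceil3\log n\rceil+1,\qquad
 t=\Bigl\lfloor\frac{\log N}{2\log(2H+1)}\Bigr\rfloor,\qquad
 J=\lceil n/t\rceil~.
\]
Then $2^a\ge2nq$. For large $n$, the range $n^4\le N\le2^n$ ensures that $1\le t\le n$ and $t=\Omega(\log N)$. Thus $J\le n$ and $J=O(n/\log N)$. Let $m_1,\ldots,m_F$ be the multipliers of Lemma~\ref{lem:recursion} for this $a$. Since $a\le n$, we have $F=O(16^{\log^*n}\log n)$. We extend vectors of length $n$ by zeros to length $Jt$, and write $u^{(1)},\ldots,u^{(J)}$ for the blocks of length $t$ of a vector $u$.

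\paragraph{The map.}
For $z\in\{0,\ldots,q-1\}$, let $R(z)=\lfloor Hz/q\rfloor$, written as a word of $a_0$ bits. The string $\Phi_0(u)$ lists the words
\[
 R\bigl(m_i\ip{u^{(j)}}d\bmod q\bigr)\qquad\bigl(j\in[J],\ i\in[F],\ d\in\{-H,\ldots,H\}^t\bigr)
\]
in a fixed order. We have $(2H+1)^t\le\sqrt N$, and $a_0JF\le n^2/2\le\sqrt N/2$ for large $n$. The length is therefore $N_0=a_0JF(2H+1)^t\le N/2$. Each word can be computed in time $n^{O(1)}$.

\paragraph{The coordinates that are read.}
Fix $s\in\Z_q^n$. Each block satisfies $|s^{(j)}|_\infty<q\le2^a$, so Lemma~\ref{lem:recursion} provides vectors $d_{j,1},\ldots,d_{j,F}$ for it. Let $S$ consist of the bits of the words indexed by $(j,i,d_{j,i})$, for $j\in[J]$ and $i\in[F]$. Then
\[
 |S|=a_0JF=O\Bigl(16^{\log^*n}\,\frac{n\log n}{\log N}\Bigr)~.
\]

\paragraph{These coordinates determine the inner product.}
Suppose that $\Phi_0(u)_S=\Phi_0(u')_S$, and let $x$ be the real vector $(u-u')/q$. If $R(z)=R(z')$, then $|z-z'|<q/H$. Hence $\|\ip{x^{(j)}}{m_id_{j,i}}\|<1/H$ for all $j$ and $i$. By the control property, $\|\ip{x^{(j)}}{s^{(j)}}\|\le2^{-a}$ for every $j$. Summing over the blocks gives
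\[
 \|\ip xs\|\le J\,2^{-a}\le\frac1{2q}~.
\]
Since $\ip xs$ is a multiple of $1/q$, it must be an integer. That is, $\ip us\equiv\ip{u'}s\pmod q$. \qed

\subsubsection{Realizable examples}

For $n^4\le N\le2^n$, let $\Phi_N(u,w)\in\bits^N$ consist of $\Phi_0(u)$, then the $\ell\le N/2$ binary digits of $w$, then zeros. Define
\[
 K(n,N)=c_1\,16^{\log^*n}\,\frac{n\log n}{\log N},\qquad c_1=c_0+3~.
\]

\begin{corollary}[Decryption is a junta]\label{cor:realizable}
Let $n$ be sufficiently large and $n^4\le N\le2^n$. If $b=As+e\bmod q$ with $|e|_1<q/8$, then some $K(n,N)$-junta $f_s$ satisfies $f_s(\Phi_N(\Enc_{A,b}(\mu;\rho)))=\mu$ for all $\mu$ and $\rho$.
\end{corollary}

\begin{proof}
The junta reads the set $S$ of Theorem~\ref{thm:encoding}(i) and the digits of $w$. Since $\ell\le3\log n$ and $\log N\le n$, it reads at most $K(n,N)$ bits. On an input $\Phi_N(u,w)$, these bits determine $w-\ip us\bmod q$, and the junta outputs the bit given by~\eqref{eq:decrypt}. On patterns that arise from no pair $(u,w)$, it outputs $0$.
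\end{proof}

\subsection{From learning to LWE distinguishing}\label{app:reduction}

\begin{lemma}[Reduction with a time budget]\label{lem:reduction}
Suppose that $\kappa(N)$-juntas are learnable in time $T(N)$. Let $\tau$ be an integer-valued function computable in time $n^{O(1)}$. Suppose that for every sufficiently large $n$ we have $\tau(n)\le n$, and there is an integer $N$ with
\begin{equation}\label{eq:feasible}
 n^4\le N\le2^{\tau(n)},\qquad T(N)\le2^{\tau(n)},\qquad K(n,N)\le\kappa(N)~.
\end{equation}
Then there is an LWE distinguisher with running time $2^{O(\tau(n))}$.
\end{lemma}

\begin{proof}
Write $\tau=\tau(n)$.

\paragraph{The distinguisher.}
On input $(A,b)$, perform the following trial for every integer $N\in[n^4,2^\tau]$. Run the learner in dimension $N$, answering each request with $(\Phi_N(\Enc_{A,b}(\mu;\rho)),\mu)$ for a new random encryption. Abandon the trial if the learner has not halted after $2^\tau$ steps. Otherwise, evaluate its hypothesis on $100n$ further such examples. An evaluation that does not return a bit within $2^\tau$ steps is given the value $0$. The trial \emph{passes} if at least $75n$ predictions are correct. Accept if some trial passes.

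There are at most $2^\tau$ trials. Each uses at most $2^\tau+100n$ examples, and each example takes time $2^\tau n^{O(1)}$. Since $n\le2^\tau$, the total time is $2^{O(\tau)}$.

\paragraph{LWE inputs.}
By Lemma~\ref{lem:regev}(i), $|e|_1<q/8$ with probability $1-o(1)$. Fix such an instance and consider the trial with an $N$ satisfying~\eqref{eq:feasible}. By Corollary~\ref{cor:realizable}, its examples are i.i.d.\ and labeled by a $\kappa(N)$-junta. The time limits do not interrupt this trial. With probability at least $9/10$, the hypothesis has error at most $1/10$. In that case, Hoeffding's inequality shows that the trial fails with probability at most
\[
 \exp\bigl(-2\cdot(0.15)^2\cdot100n\bigr)=\exp(-4.5n)~.
\]
The acceptance probability is thus at least $9/10-o(1)$.

\paragraph{Uniform inputs.}
With probability $1-o(1)$, the pair $(A,b)$ satisfies the conclusion of Lemma~\ref{lem:regev}(ii). Fix such a pair. In any trial, once the hypothesis is fixed, the prediction is a function of the ciphertext and is correct with probability at most $3/5$. The test examples are independent of the hypothesis, so the trial passes with probability at most $\exp(-4.5n)$, again by Hoeffding's inequality. There are at most $2^n$ trials, so the acceptance probability is $o(1)$.
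\end{proof}

\subsection{Time lower bounds and polynomial-time hardness}\label{app:bounds}

\subsubsection{Choosing \texorpdfstring{$N$}{N}}

Given $\kappa$, let
\[
 L(N)=\frac{\kappa(N)\log N}{\lambda(N)\log\log N}~.
\]

\begin{lemma}[A feasible learning dimension]\label{lem:dimension}
Suppose that $\kappa$ is regular and $L(N)\to\infty$. There is a constant $B$ such that, for every sufficiently large $n$, some integer $N\ge n^4$ satisfies
\[
 L(N)\le\frac{Bn}{\log^*n}\qquad\text{and}\qquad K(n,N)\le\kappa(N)~.
\]
\end{lemma}

\begin{proof}
The denominator of $L$ is nondecreasing. By regularity, there are therefore constants $B\ge1$ and $N_1$ such that $L(N)\le(\log N)^B$ and $L(N+1)\le B\,L(N)$ for all $N\ge N_1$. Put $\nu=n/\log^*n$, and let $n$ be large enough that $\nu>L(N_1)$. Let $N$ be the least integer greater than $N_1$ with $L(N)\ge\nu$. Then $L(N)\le B\,L(N-1)<B\nu$.

Next, $\sqrt n\le\nu\le(\log N)^B$, so $\log n\le2B\log\log N$. In particular, $N\ge n^4$ for large $n$, and hence $\lambda(N)\ge32^{\log^*n}$. It follows that
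\[
 \frac{K(n,N)}{\kappa(N)}
 =c_1\cdot\frac{16^{\log^*n}}{\lambda(N)}\cdot\frac{n}{L(N)}\cdot\frac{\log n}{\log\log N}
 \le\frac{2Bc_1\log^*n}{2^{\log^*n}}~.
\]
The right-hand side tends to zero, so it is at most $1$ for large $n$.
\end{proof}

\subsubsection{Proof of Theorems~\ref{thm:main}\textnormal{(ii)} and~\ref{thm:beta}\textnormal{(ii)}}

Let $\theta=1$ for Theorem~\ref{thm:main} and $\theta=\beta$ for Theorem~\ref{thm:beta}. In both cases the growth condition on $\kappa$ says that $\log N=O(L(N)^\theta)$. Suppose that there is a learner with the stated running time, that is, with $\log T(N)=O(L(N)^\theta)$. The dimension $N$ of Lemma~\ref{lem:dimension} then satisfies
\[
 \max\{\log N,\ \log T(N)\}\le c\,(n/\log^*n)^\theta
\]
for some fixed integer $c$ and all sufficiently large $n$. Take $\tau(n)=c\lceil n/\log^*n\rceil$ if $\theta=1$, and $\tau(n)=c\lceil n^\beta\rceil$ if $\theta=\beta$. Both functions are computable in polynomial time, since $\beta$ is rational, and both are eventually at most $n$. Condition~\eqref{eq:feasible} holds, so Lemma~\ref{lem:reduction} yields an LWE distinguisher. Its running time is $2^{o(n)}$ in the first case and $2^{O(n^\beta)}$ in the second. This contradicts the respective assumption. \qed

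\subsubsection{Proof of Theorems~\ref{thm:main}\textnormal{(i)} and~\ref{thm:beta}\textnormal{(i)}}

With $\theta$ as above, choose $\eta>0$ small enough that
\[
 \kappa'(N)=\bigl\lfloor\eta\,\lambda(N)\,(\log N)^{1/\theta-1}\log\log N\bigr\rfloor
\]
is at most $\kappa(N)$ for all sufficiently large $N$. Since $\lambda(N)=O(\log N)$ and $\lambda(N+1)\le32\lambda(N)$, the function $\kappa'$ is regular. It also meets the growth condition, so part~(ii) applies to it. For $\kappa'$ we have $L(N)^\theta=\Theta(\log N)$, so part~(ii) excludes every polynomial running time. A learner for $\kappa$-juntas learns $\kappa'$-juntas for all large $N$, and the claim follows. \qed

\section{Additional proofs}\label{app:additional}

\subsection{Decision trees and other classes}

\begin{proof}[Proof of Corollaries~\ref{cor:trees} and~\ref{cor:classes}]
It suffices to check that each class contains every $\kappa$-junta $f(x)=g(x_S)$. The complete tree on the variables of $S$ has at most $2^\kappa$ leaves. One term for each assignment accepted by $g$ gives the required DNF. One clause for each rejected assignment gives a CNF, and a clause on $S$ is a halfspace whose weights are supported on $S$. Finally, over $\mathbb F_2$ or $\R$, the multilinear polynomial representing $g$ has degree at most $\kappa$ and at most $2^\kappa$ monomials. In the real case we threshold it at $1/2$.

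The explicit bounds in Corollary~\ref{cor:trees} come from $\kappa(N)=\lfloor\lambda(N)\log\log N\rfloor$ and $\kappa(N)=\lfloor\log N\rfloor$. The latter is regular and meets both growth conditions, because $1/\beta-1<1$.
\end{proof}

\subsection{The lower bound for encodings}

\begin{proof}[Proof of Theorem~\ref{thm:encoding}\textnormal{(ii)}]
We may assume that $K\le N$ and that every set $S$ has exactly $K$ elements. The characters $\psi_s(u)=\exp(2\pi\mathrm i\ip us/q)$, for $s\in\Z_q^n$, form an orthonormal basis of the complex functions on $\Z_q^n$ under the uniform measure. For a set $S$, the functions of $\Psi(u)_S$ form a subspace of dimension at most $2^K$. If $\Pi_S$ is the orthogonal projection onto this subspace, then
\[
 \sum_s|\Pi_S\psi_s|_2^2=\operatorname{tr}\Pi_S\le2^K~.
\]
Suppose that $S$ and $g$ satisfy the hypothesis for $s$. The function $u\mapsto\exp(2\pi\mathrm i\,g(\Psi(u)_S))$ is a unit vector in the subspace, and its inner product with $\psi_s$ has real part at least $\cos(\pi/3)=1/2$. Hence $|\Pi_S\psi_s|_2^2\ge1/4$, and a single set $S$ can serve at most $4\cdot2^K$ secrets. There are at most $N^K$ sets, so $q^n\le4(2N)^K$. Taking logarithms completes the proof.
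\end{proof}

\end{document}
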